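\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\RH}{\operatorname{RH}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}

\begin{document}

\title{When is no-fill Inexact Schwarz mesh independent?\\
Coarse spaces and overlap for elliptic systems on uniform grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact Schwarz preconditioners replace each local matrix by an incomplete factorization $LL^\top$ and rely on a coarse space, such as GenEO, to make up for the loss. This article determines the order of the coarse dimension that a mesh-independent condition number requires when $L$ couples only nearby nodes and is otherwise arbitrary. The setting is a second-order elliptic system with $\nu$ unknowns per node, Dirichlet conditions and bounded contrast, on a uniform grid in dimension $d=2$ or $3$. For non-overlapping cubic subdomains, the answer depends only on whether $2^{d-1}$ divides $\nu$. If it does, as in plane elasticity, an explicit no-fill factor and a GenEO space of the size of the interface suffice in exact arithmetic, and this size is optimal. If it does not, as in three-dimensional elasticity, every choice of factors, orderings and coarse space requires a coarse dimension proportional to the number of unknowns. The obstruction is the one that limits the number of vector fields on a sphere. Overlap removes it: on a box, a Jacobi solve added to one suitably chosen no-fill solve is spectrally equivalent to the exact solve, for all $d\ge2$ and $\nu$. For plane elasticity, explicit bounds that are independent of coefficient jumps are also given, with a coarse dimension that then counts the material interfaces too.
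\end{abstract}

\section{Introduction}

This article is about preconditioners for linear systems
\[
Ax=b,\text{ with $A\in\R^{n\times n}$ symmetric positive definite (spd),}
\]
that come from the discretization of an elliptic equation or system, linear elasticity being the main example.

Two-level Schwarz methods combine local solves with a coarse correction \cite{TW}. The GenEO coarse spaces \cite{GenEO} are computed from local eigenvalue problems and guarantee a prescribed condition number; see \cite{tour} for a recent survey. Spillane \cite{Spillane} extended them to arbitrary symmetric local solvers and applied them to Inexact Schwarz with no-fill incomplete Cholesky factors. The appeal of this method is that a local solve costs about as much as a product by the local matrix. The theory in \cite{Spillane} does not bound the number of vectors that the eigenvalue problems select. The experiments there, for plane elasticity, also leave open whether overlap is of any use to Inexact Schwarz.

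The usual no-fill factor \cite{MvdV} leaves the condition number of the model problem at order $h^{-2}$. The modified factor \cite{Gustafsson} has the same pattern and reaches order $h^{-1}$, so the values of the entries matter a great deal. This has motivated the search for the best preconditioner with a given pattern, by numerical optimization \cite{GR} and more recently by learning \cite{Hausner,Trifonov}. Incomplete factorizations have also been combined with deflation \cite{FV}. For diagonally dominant matrices there are factors with $O(n)$ entries and a bounded condition number \cite{KLPSS}, but they may couple distant nodes. To the author's knowledge, the literature does not say how large a coarse space the best \emph{local} factor needs.

\textbf{Contributions of the article and outline}
The three main results are summarized in Table~\ref{tab:summary}. They are stated for uniform grids and for matrices that are spectrally equivalent to $\nu$ copies of the Dirichlet Laplacian in dimension $d\ge2$.

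The first is a lower bound that holds for all factors of bounded range, all orderings and all coarse spaces. If $d$ exceeds the Radon--Hurwitz number of $\nu$, then a bounded condition number costs a coarse dimension proportional to the volume that is covered by only one subdomain (Theorem~\ref{th:obstruction}). This applies to three-dimensional elasticity.

The second shows that, for $d=2$ and $d=3$, there is no other obstruction. In all remaining cases, which include plane elasticity, no-fill factors on non-overlapping cubic subdomains need the same order of coarse dimension as exact local solves (Theorem~\ref{th:classification}).

The third shows that the obstruction disappears when nodes are covered twice. On a box, the sum of two no-fill solves, one of them diagonal, can be spectrally equivalent to the exact solve (Theorem~\ref{th:two}).

These are results on orders of growth. The constant in the lower bound comes from a compactness argument and is not explicit. The factor in the second result has an exponentially large inverse, so that result belongs to exact arithmetic. The factor in the third result is polynomially conditioned, but its constants are large. No numerical experiments are reported.

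Section~\ref{sec:results} contains the assumptions and the statements, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:example} applies the results to elasticity, with arbitrary coefficient jumps in the plane case.

\paragraph{Notation}
\begin{itemize}
\item Nodes are points of $\Z^d$ and distances are taken in the maximum norm. The coordinate vectors are $e_1,\dots,e_d$, and $\one$ is a vector of ones.
\item A vector on $\Omega\subset\Z^d$ is a function $w:\Omega\to\R^\nu$, extended by zero. Its Euclidean norm is $|w|$.
\item $\nabla w(x)=(w(x+e_j)-w(x))_{j=1}^d\in\R^{\nu\times d}$ and $E(w)=|\nabla w|^2$. The restriction of $\Delta=\nabla^\top\nabla$ to vectors on $\Omega$ is the spd matrix $\Delta_\Omega$.
\item Inequalities between symmetric matrices are inequalities between quadratic forms.
\item The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.
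\end{itemize}

\begin{table}
\caption{Order of the number of coarse vectors per subdomain for a bounded condition number, under Assumption~\ref{ass:A}, with subdomains that are $m$ mesh steps wide. The first two rows are optimal orders (Theorem~\ref{th:classification}). The last row is an upper bound (Corollary~\ref{cor:overlap}).}
\label{tab:summary}
\centering\medskip
\begin{tabular}{l|c|c|c}
 & scalar diffusion & elasticity & elasticity\\
Method & $d\ge2$ & $d=2$ & $d=3$\\ \hline
Exact solves, no overlap & $m^{d-1}$ & $m$ & $m^2$\\
Best no-fill solves, no overlap & $m^{d}$ & $m$ & $m^3$\\
No-fill solves, overlapping boxes used twice & $1$ & $1$ & $1$
\end{tabular}
\end{table}

\section{Assumptions, preconditioners and main results}
\label{sec:results}

\subsection{Inexact Schwarz setting}

\begin{definition}[Range and no-fill factors]
A matrix $B$ with $\nu\times\nu$ blocks $B_{xy}$ has range $\rho\ge1$ if $B_{xy}=0$ whenever $\dist(x,y)>\rho$. A no-fill factor is an invertible matrix of range $1$ that is lower triangular when the nodes are ordered lexicographically, with the unknowns of each node kept together.
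\end{definition}

Range $1$ is the pattern of multilinear finite elements. In two dimensions, the factors constructed below also fit in the pattern of $\mathbb P_1$ elements.

\begin{assumption}[Elliptic system]
\label{ass:A}
The set $\Omega\subset\Z^d$ is finite, $d\ge2$ and $n=\nu\,\#\Omega$. The matrix $A$ has range $1$ and satisfies $\Delta_\Omega\le A\le\chi\Delta_\Omega$ for some $\chi\ge1$.
\end{assumption}

After scaling, this holds for lowest-order conforming discretizations of Dirichlet problems with bounded contrast, both for diffusion ($\nu=1$) and, by Korn's inequality, for compressible elasticity ($\nu=d$).

\begin{definition}[Preconditioners]
Let $\Omega_1,\dots,\Omega_N$ be subsets of $\Omega$ that cover it, with repetitions allowed. Let $R_s$ be the restriction to $\Omega_s$ and $A_s=R_sAR_s^\top$. Given spd local solvers $\tilde A_s$ and a coarse space $V_0$ with a basis stored in the rows of $R_0$, let
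\[
H=\sum_{s=1}^NR_s^\top\tilde A_s^{-1}R_s,\quad H_0=R_0^\top(R_0AR_0^\top)^{-1}R_0,\quad P_0=I-H_0A,
\]
\[
H_{hyb}=P_0HP_0^\top+H_0,\qquad H_{ad}=H+H_0 .
\]
The method has factors of range $\rho$ if $\tilde A_s=L_sL_s^\top$ with $L_s$ real, square and of range $\rho$ for every $s$. Finally, $\kappa_0$ is the ratio of the largest to the smallest value of $r^\top Hr/r^\top A^{-1}r$ over the non-zero vectors $r\perp V_0$ (and $\kappa_0=1$ if $V_0=\R^n$).
\end{definition}

Factors of bounded range include incomplete Cholesky with a fixed level of fill, its modified variants and SSOR, in any ordering. The number $\kappa_0$ is the effective condition number of the projected operator $HAP_0$. The forms of $H$, $H_{hyb}$ and $H_{ad}$ agree on $V_0^\perp$, so
\[
\kappa_0\le\kappa(H_{hyb}A)\quad\text{and}\quad\kappa_0\le\kappa(H_{ad}A).
\]
A lower bound for $\kappa_0$ therefore applies to all three coarse corrections.

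\begin{definition}[Private cubes and Radon--Hurwitz number]
A private cube of side $\ell$ is a translate of $\{1,\dots,\ell\}^d$ that is contained in one $\Omega_s$ and meets no $\Omega_t$ with $t\neq s$. If $\nu$ is an odd multiple of $2^{4a+a'}$ with $0\le a'\le3$, then $\RH(\nu)=8a+2^{a'}$.
\end{definition}

For $d\in\{2,3\}$, the inequality $d\le\RH(\nu)$ holds if and only if $2^{d-1}$ divides $\nu$.

\subsection{Coarse space dimensions and convergence results}

\begin{theorem}[Obstruction]
\label{th:obstruction}
Let Assumption~\ref{ass:A} hold with $d>\RH(\nu)$. For all $K$ and $\rho$ there is an integer $\ell=\ell(K,\rho,\chi,d,\nu)$ with the following property. If a method has factors of range $\rho$, satisfies $\kappa_0\le K$ and has $J$ disjoint private cubes of side $\ell$, then
\[
\dim V_0\ge J/3 .
\]
\end{theorem}

The factors need not be triangular, and their entries may vary arbitrarily from node to node. The coarse vectors may have global support.

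\begin{theorem}[Non-overlapping subdomains]
\label{th:classification}
Let Assumption~\ref{ass:A} hold on $\Omega=\{1,\dots,Mm-1\}^d$ with $M\ge2$. Let the $N=M^d$ subdomains be the sets $\Omega\cap(mi+[0,m]^d)$ for $i\in\{0,\dots,M-1\}^d$. Fix $\rho$ and $K\ge4^d\chi$, and let $k_*$ be the least value of $\dim V_0$ among all methods with factors of range $\rho$ and $\kappa_0\le K$. There are constants $c$, $C$ and $m_0$, which depend only on $K,\rho,\chi,d,\nu$, such that for $m\ge m_0$:
\begin{enumerate}
\item If $2^{d-1}$ divides $\nu$, then $cNm^{d-1}\le k_*\le CNm^{d-1}$. The upper bound is attained by no-fill factors with entries in $\{0,\pm1\}$ and their GenEO coarse space, for which $\kappa(H_{hyb}A)\le4^d\chi$.
\item If $d>\RH(\nu)$, then $cn\le k_*\le n$.
\end{enumerate}
For $d\in\{2,3\}$, exactly one of the two cases occurs. If the local solvers are exact, or are allowed to be arbitrary spd matrices, the least dimension is of order $Nm^{d-1}$ for every $\nu$.
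\end{theorem}

\begin{theorem}[Two no-fill solves]
\label{th:two}
Let $d\ge2$ and let $\Omega\subset\Z^d$ be a finite set that satisfies the Hardy inequality
\begin{equation}
\label{eq:hardy}
\sum_{x\in\Omega}\frac{|w(x)|^2}{\dist(x,\Z^d\setminus\Omega)^2}\le C_HE(w)\quad\text{for every vector $w$ on $\Omega$.}
\end{equation}
There is a no-fill factor $L$, with non-zero entries only where $\Delta_\Omega$ has them, such that
\begin{equation}
\label{eq:two}
\frac{c}{1+C_H}\,\Delta_\Omega^{-1}\le I+(LL^\top)^{-1}\le C\,\Delta_\Omega^{-1}
\quad\text{and}\quad \|L\|+\|L^{-1}\|\le C(\#\Omega)^C .
\end{equation}
The constants $c$ and $C$ depend only on $d$.
\end{theorem}

Every box satisfies \eqref{eq:hardy} with $C_H=8$, as is seen by applying the one-dimensional Hardy inequality from each face.

\begin{corollary}[Overlapping subdomains]
\label{cor:overlap}
Let Assumption~\ref{ass:A} hold and let $\Omega$ be covered by boxes $\Omega_s\subset\Omega$. Use each box twice, once with the factor $I$ and once with the factor from Theorem~\ref{th:two}. Then, for any $V_0$, the preconditioners $H$, $H_{hyb}$ and $H_{ad}$ are spectrally equivalent to those with exact local solves, with constants that depend only on $d$ and $\chi$.

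Suppose in addition that the boxes have sides at most $m$ and a bounded coloring constant, and that they carry a partition of unity $(\theta_s)$ on $\Omega$, positive exactly on $\Omega_s$, with slopes $O(1/m)$. Then a GenEO space with at most $\nu$ vectors per box gives $\kappa(H_{hyb}A)=O(1)$, uniformly in $m$ and $N$.
\end{corollary}

\subsection{Introduction to the proofs}

Three known results are used. The first is the GenEO bound. The coloring constant $N^c$ is a number of colors such that $R_sAR_t^\top=0$ for distinct subdomains of the same color. Let $D_s$ be positive diagonal matrices with $\sum_sR_s^\top D_sR_s=I$, and let $M_s$ be positive semi-definite matrices with
\[
\sum_sR_s^\top D_sM_sD_sR_s\le\hat N A .
\]
For thresholds $\beta,\tau>0$, the GenEO space is spanned by the vectors $R_s^\top y$ such that
\[
\tilde A_sy=\lambda A_sy\ \text{ with }\lambda<1/\beta,\qquad\text{or}\qquad M_sy=\lambda\tilde A_sy\ \text{ with }\lambda<1/\tau .
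\]

\begin{lemma}[GenEO]
\label{lem:geneo}
With this coarse space, $\kappa(H_{hyb}A)\le\max(1,N^c\beta)\max(1,\hat N\tau)$. If $A_s\le\beta\tilde A_s$ on a subspace of codimension $c_s$ and $\tilde A_s\le\tau M_s$ on a subspace of codimension $c_s'$, then subdomain $s$ contributes at most $c_s+c_s'$ vectors.
\end{lemma}
\begin{proof}
The bound is \cite[Theorem 9]{Spillane}. The count follows from the min-max principle.
\end{proof}

Under Assumption~\ref{ass:A}, we take $M_s=D_s^{-1}\Delta_s^{Neu}D_s^{-1}$. Here the form of $\Delta_s^{Neu}$ is the part of $E$ that comes from the lattice edges with no endpoint in $\Omega\setminus\Omega_s$. Then $\hat N$ can be taken to be the largest number of subdomains that share a node.

\begin{lemma}[Adams, Lax and Phillips \cite{ALP}]
\label{lem:adams}
Let $B_1,\dots,B_d$ be real $\nu\times\nu$ matrices such that $\sum_j\xi_jB_j$ is invertible for every $\xi\in\R^d\setminus\{0\}$. Then $d\le\RH(\nu)$.
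\end{lemma}

The general case rests on the theorem of Adams on vector fields on spheres \cite{Adams}. For odd $\nu$ the lemma is elementary, because the determinant changes sign between $\xi$ and $-\xi$.

The last result is the norm equivalence behind the BPX preconditioner \cite{BPX,Oswald}. For $j\ge1$ and $p\in2^j\Z^d$, define the scalar hat function
\[
\phi_{j,p}(X)=\prod_{i=1}^d\max\bigl(0,\,1-|2^{-j}(X_i-p_i)-1|\bigr),\qquad X\in\Z^d .
\]
Let $\mathcal S_j$ be the closed span in $\ell^2(\Z^d)$ of the hats of level $j$, and let $Q_j$ be the orthogonal projection onto it. These spaces are nested. The squared norm of $\sum_pa_p\phi_{j,p}$ is equivalent to $2^{jd}\sum_pa_p^2$, and its squared norm on the support of $\phi_{j,p}$ is at least $c2^{jd}a_p^2$.

\begin{lemma}[Multilevel norm equivalence \cite{Oswald}]
\label{lem:bpx}
For finite sums of functions $F_j\in\mathcal S_j$ and for finitely supported $F$, with constants that depend only on $d$,
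\[
E\Bigl(\sum_jF_j\Bigr)\lesssim\sum_j4^{-j}|F_j|^2\quad\text{and}\quad\sum_{j\ge1}4^{-j}|F-Q_jF|^2\lesssim E(F).
\]
\end{lemma}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:obstruction}}

The Radon--Hurwitz bound is classical for square elliptic systems of first order with constant coefficients. The work consists in extracting such a system from arbitrary factors. The coarse space is removed by counting dimensions. The factors are then replaced by a stationary random operator, which is analyzed with the Hilbert space tools of stochastic homogenization \cite{PV,JKO}.

Let $|r|_{-1}^2=r^\top\Delta_\Omega^{-1}r$. After multiplying all factors by the same scalar and replacing $K$ by $\chi K$, we may assume that
\begin{equation}
\label{eq:normalized}
|r|_{-1}^2\le r^\top Hr\le K|r|_{-1}^2\quad\text{for every }r\perp V_0 .
\end{equation}
For a private cube $Q\subset\Omega_s$, let $T=L_s^\top$, and let $Q^\circ$ be the set of points at distance more than $2\rho$ from the complement of $Q$. The cube is called \emph{good} if
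\begin{align}
|Tw|^2&\le E(w)&&\text{for every $w$ supported in $Q^\circ$,}\label{eq:G1}\\
E(w)&\le K|Tw|^2&&\text{for every $w$ supported in $Q^\circ$,}\label{eq:G2}\\
|f|^2&\le K|\sigma|^2&&\text{whenever $T^\top f=\nabla^\top\sigma$, with $f$ supported in $Q^\circ$ and $\sigma$ in $Q$.}\label{eq:G3}
\end{align}

\begin{lemma}
\label{lem:good}
In any family of disjoint private cubes, at most $3\dim V_0$ cubes are not good.
\end{lemma}
\begin{proof}
Suppose that one of the three properties fails on $\dim V_0+1$ cubes, and choose a counterexample in each of them. All the quadratic expressions in \eqref{eq:G1}--\eqref{eq:G3} are additive over the cubes. Every non-trivial linear combination of the counterexamples therefore violates the same inequality, where now $T=L^\top$ and $L$ is the block diagonal matrix of the $L_s$.

Associate to a combination the vector $r=LL^\top w$, $r=\Delta w$ or $r=Lf$, respectively. It is supported in the private cubes, so $r^\top Hr=|L^{-1}r|^2$. Some non-trivial combination has $r\perp V_0$. For this one, \eqref{eq:normalized} gives in the three cases
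\begin{align*}
|Tw|^2&=r^\top w\le|r|_{-1}E(w)^{1/2}\le|Tw|\,E(w)^{1/2},\\
E(w)&=r^\top w\le|L^{-1}r|\,|Tw|\le K^{1/2}E(w)^{1/2}|Tw|,\\
|f|^2&=r^\top Hr\le K|\nabla^\top\sigma|_{-1}^2\le K|\sigma|^2 .
\end{align*}
Each line contradicts the corresponding violation.
\end{proof}

It remains to show that the side of a good cube is bounded in terms of $K,\rho,d,\nu$. For the rest of this subsection, assume on the contrary that there are good cubes of arbitrarily large side. They may come from different problems and methods. We will deduce that $d\le\RH(\nu)$.

\begin{lemma}
\label{lem:stationary}
There is a compact metrizable set $\mathcal X$ of operators of range $\rho$ on $\Z^d$ with uniformly bounded entries, and a probability measure $\mathbb P$ on $\mathcal X$ that is invariant and ergodic under translations, with the following property. Almost every $T$ annihilates constant vectors and satisfies \eqref{eq:G2} and \eqref{eq:G3} for all finitely supported $w$, $f$ and $\sigma$.
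\end{lemma}
\begin{proof}
By \eqref{eq:G1}, the entries of $T$ in the columns indexed by $Q^\circ$ are bounded by $\sqrt{2d}$. Consider sequences of good cubes $Q_i$, translated so that every finite set eventually lies in $Q_i^\circ$, whose operators $T_i$ converge entrywise. Let $\mathcal X$ be the set of all limits. It is invariant under translations, and diagonal arguments show that it is non-empty and compact. It therefore carries an ergodic invariant probability measure $\mathbb P$. Inequalities \eqref{eq:G1} and \eqref{eq:G2} pass to the limit.

Let $Y(x)=\sum_yT_{xy}$. Apply \eqref{eq:G1} to constant vectors multiplied by a cutoff that equals $1$ on $[-2R,2R]^d$ and decreases to zero with slope $1/R$. For $R\ge\rho$ this gives $\sum_{x\in[-R,R]^d}|Y(x)|^2\lesssim R^{d-2}$. By invariance, the expectation of $|Y(0)|^2$ is $O(R^{-2})$ for every $R$. Hence $Y=0$ almost surely.

For $T\in\mathcal X$, call a finitely supported pair $(f,\sigma)$ \emph{bad} if $T^\top f=\nabla^\top\sigma$ and $|f|^2>K|\sigma|^2$. We claim that there cannot be $\nu+1$ bad pairs supported in disjoint boxes. If there were, some $\delta>0$ would satisfy $|f|^2\ge K|\sigma|^2+\delta$ for all their combinations $(f,\sigma)$ with a coefficient vector of norm $1$. Let $T_i\to T$ as above. For each $i$, choose such a combination for which each of the $\nu$ components of $T_i^\top f$ sums to zero. Then $T_i^\top f-\nabla^\top\sigma=(T_i-T)^\top f$ has zero sums, is supported in a fixed box and tends to zero. It is thus equal to $\nabla^\top\sigma_i'$, where $\sigma'_i$ is supported in that box and tends to zero. For large $i$, the pair $(f,\sigma+\sigma_i')$ contradicts \eqref{eq:G3} for $T_i$. This proves the claim.

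The event that a given box supports a bad pair is a countable union of compact sets, and so it is measurable. The box has infinitely many disjoint translates, for which the events have the same probability, and at most $\nu$ of these events can occur together. That probability is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:obstruction}]
Almost surely $Tw(x)=\sum_yT_{xy}(w(y)-w(x))$. Write $w(y)-w(x)$ as a sum of differences along a lattice path whose shape depends only on $y-x$. This gives $T=B\nabla$, where $B$ is a stationary operator of finite range with bounded entries.

Let $\mathcal H$ be the complex space $L^2(\mathbb P)$. Let $\|\cdot\|$ denote the norm of $\mathcal H$ and of its powers, and let $\tau_x$ denote the translations of $\mathcal X$. For $\omega\in\R^d$ and a function $w$ with components in $\mathcal H$, define the random field
\[
w^\omega(x)=e^{\mathrm i\omega\cdot x}w(\tau_xT).
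\]
A stationary operator $G$ of finite range with bounded entries satisfies $Gw^\omega=(G_\omega w)^\omega$ for a bounded operator $G_\omega$. This operator depends continuously on $\omega$ in norm, and $(G^\top)_\omega=G_\omega^*$.

Let $w,f\in\mathcal H^\nu$ and $\Phi\in\mathcal H^{\nu\times d}$. Let $w_R$, $f_R$ and $\Phi_R$ be the fields $w^\omega$, $f^\omega$ and $\Phi^\omega$, set to zero outside a cube of side $R$. With $\Delta$ acting on each component, we have $\nabla^\top(\Delta-\nabla\nabla^\top)=0$. Hence
\[
\sigma_R=B^\top f_R-(\Delta-\nabla\nabla^\top)\Phi_R\quad\text{satisfies}\quad\nabla^\top\sigma_R=T^\top f_R .
\]
Apply \eqref{eq:G2} to $w_R$ and \eqref{eq:G3} to $(f_R,\sigma_R)$, treating real and imaginary parts separately. Take expectations and divide by $R^d$. The nodes near the boundary of the cube contribute $O(1/R)$, so in the limit
\begin{equation}
\label{eq:twisted}
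\|\nabla_\omega w\|^2\le K\|B_\omega\nabla_\omega w\|^2,\qquad
\|f\|^2\le K\|B_\omega^*f-(\Delta_\omega-\nabla_\omega\nabla_\omega^*)\Phi\|^2 .
\end{equation}

The translations by $e_1,\dots,e_d$ are commuting unitary operators on $\mathcal H$. By the spectral theorem they can be represented as multiplications by $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_d}$, with $\theta$ in the torus. Then $\nabla_\omega$ is multiplication by the column vector $z=(e^{\mathrm i(\theta_j+\omega_j)}-1)_{j=1}^d$. Since $\mathcal H$ is separable, the spectral measure has at most countably many atoms. If $-\omega$ is not one of them, then $\Pi_\omega=zz^*/|z|^2$ is the orthogonal projection onto the closure of $\range(\nabla_\omega)$. Moreover, the range of $\Delta_\omega-\nabla_\omega\nabla_\omega^*=|z|^2(I-\Pi_\omega)$ is dense in $\range(I-\Pi_\omega)$. So \eqref{eq:twisted} gives, for all $g\in\mathcal H^{\nu\times d}$ and $f\in\mathcal H^\nu$,
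\begin{equation}
\label{eq:projected}
\|\Pi_\omega g\|^2\le K\|B_\omega\Pi_\omega g\|^2,\qquad\|f\|^2\le K\|\Pi_\omega B_\omega^*f\|^2 .
\end{equation}

Fix $\xi\in\R^d\setminus\{0\}$ and let $\omega=t\xi$, where $t\to0$ along values that avoid the atoms. At every $\theta\neq0$, the matrix $zz^*/|z|^2$ converges to its value for $\omega=0$. At $\theta=0$ it converges to $\xi\xi^\top/|\xi|^2$. By ergodicity, the spectral subspace of $\theta=0$ consists of the constants. Dominated convergence now shows that $\Pi_\omega$ converges strongly to the orthogonal projection onto
\[
\mathcal G\oplus\{v\xi^\top;\ v\in\mathbb C^\nu\},\quad\text{where $\mathcal G$ is the closure of }\range(\nabla_0).
\]
Both inequalities in \eqref{eq:projected} pass to the limit. They state that the restriction of $B_0$ to this space and the adjoint of that restriction are bounded below. The restriction is therefore a bijection onto $\mathcal H^\nu$.

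The operators $B_0$ and $\nabla_0$ are real, so the same holds for the spaces $\mathcal G_\R$ and $\mathcal H^\nu_\R$ of real functions. The quotient $\mathcal W=\mathcal H_\R^\nu/B_0\mathcal G_\R$ does not depend on $\xi$. We have shown that the map
\[
\R^\nu\to\mathcal W,\qquad v\mapsto B_0(v\xi^\top)+B_0\mathcal G_\R
\]
is bijective for every $\xi\ne0$. This map is linear in $\xi$, so Lemma~\ref{lem:adams} gives $d\le\RH(\nu)$, contrary to the assumption of the theorem.

Hence there is an $\ell$ for which no good cube of side $\ell$ exists. Lemma~\ref{lem:good} then gives $J\le3\dim V_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:classification}}

The factor is a staggered lattice Dirac operator (see \cite{BJ}), with its rows shifted so that it becomes triangular. Solving with it is a form of marching, as in \cite{BR}.

\begin{lemma}[A triangular square root of the Laplacian]
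\label{lem:dirac}
If $2^{d-1}$ divides $\nu$, there is a translation invariant operator $T$ on $\Z^d$ of range $1$, unit upper triangular and with entries in $\{0,\pm1\}$, such that $T^\top T=TT^\top=\Delta$.
\end{lemma}
\begin{proof}
It suffices to treat $\nu=2^{d-1}$ and to take direct sums. Let $Sw(x)=w(x+e_1)$ and $G=I-S$, where $x_1$ is the leading coordinate of the ordering. For $d=1$, take $T=G$. For $d>1$, let $T'$ be the operator for the variables $x_2,\dots,x_d$, and set
\[
T=\begin{pmatrix}G&T'\\ ST'^\top&G\end{pmatrix}
=\begin{pmatrix}I&0\\0&S\end{pmatrix}\begin{pmatrix}G&T'\\ T'^\top&-G^\top\end{pmatrix}.
\]
The first factor is orthogonal and commutes with $\Delta$. The operators $G$ and $G^\top$ commute with $T'$ and $T'^\top$. It follows that $T^\top T=TT^\top=\Delta$. The diagonal blocks of $T$ are unit upper triangular. The upper right block refers to later nodes, or to later components of the same node. The lower left block refers only to nodes with first coordinate $x_1+1$. So $T$ is upper triangular. The range and the set of entries are inherited from $T'$.
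\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:classification}]
\emph{Upper bound in case 1.} Let $L_s^\top$ be the principal submatrix of $T$ on $\Omega_s$. Consider the vectors $w$ supported on the nodes all of whose $3^d-1$ neighbors lie in $\Omega_s$. They form a subspace of codimension $O(m^{d-1})$. For these vectors $Tw$ is supported in $\Omega_s$ and $D_sw=w$, so that
\[
w^\top\tilde A_sw=E(w)=w^\top M_sw\quad\text{and}\quad w^\top A_sw\le\chi E(w).
\]
Lemma~\ref{lem:geneo} applies with $\beta=\chi$, $\tau=1$ and $N^c=\hat N=2^d$. For exact local solves and any $\nu$, it applies with $\beta=1$ and $\tau=\chi$.

\emph{Lower bound for arbitrary spd local solvers.} Consider the subdomain faces that lie in the hyperplanes $x_1=im$ with $i$ odd and $0<i<M$. Fix an integer $\ell\ge1$. For $m$ large, there are at least $cN(m/\ell)^{d-1}$ nodes $p$ on these faces such that the cubes $p+[-2\ell,2\ell]^d$ are disjoint, lie in $\Omega$ and each meet only two subdomains. Let $r_\pm^p$ be the indicator, in the first component, of the set $p\pm e_1+\{0\}\times[-\ell,\ell]^{d-1}$.

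If there are more than $2\dim V_0$ nodes $p$, some $a\neq0$ makes both vectors $r_\pm=\sum_pa_pr^p_\pm$ orthogonal to $V_0$. No subdomain meets the supports of both $r_+$ and $r_-$. Hence $r_+^\top Hr_-=0$, and the form of $H$ takes the same value at $r_++r_-$ and at $r_+-r_-$. It follows that
\[
|r_++r_-|_{-1}^2\le\chi K|r_+-r_-|_{-1}^2 .
\]
A flow along the two edges that join corresponding nodes shows that $|r_+-r_-|^2_{-1}\lesssim\ell^{d-1}|a|^2$. The test function $\sum_pa_p\max(0,1-\dist(x,p)/(2\ell))$ has energy $O(\ell^{d-2}|a|^2)$, and its inner product with $r_++r_-$ is at least $\ell^{d-1}|a|^2$. So $|r_++r_-|_{-1}^2\ge c\ell^d|a|^2$. This is a contradiction once $\ell\ge C\chi K$. With this choice of $\ell$ we obtain $\dim V_0\ge cNm^{d-1}$.

\emph{Case 2.} There are $N\lfloor(m-1)/\ell\rfloor^d$ disjoint private cubes of side $\ell$, and Theorem~\ref{th:obstruction} applies.
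\end{proof}

\subsection{Proof of Theorem~\ref{th:two}}

It suffices to treat $\nu=1$ and to repeat the factor for each component. In this subsection, constants depend only on $d$. A no-fill triangular solve is a recurrence of the form
\begin{equation}
\label{eq:scalar}
u(x)=\sum_{j=1}^da_j(x)u(x-e_j)+f(x).
\end{equation}
The idea is to make this recurrence assemble a sum of hat functions of all levels. The intermediate results are carried by small differences between neighboring values of $u$. They perturb the sum by a term that is bounded in $\ell^2$, which the identity matrix in \eqref{eq:two} is able to absorb.

We first show that \eqref{eq:scalar} can imitate a recurrence with $q$ \emph{registers} per node,
\begin{equation}
\label{eq:vector}
s(X)=\sum_{j=1}^dB_j(X)s(X-e_j)+g(X)\in\R^q,\qquad\text{with }\sum_{j=1}^dB_j(X)\one=\one .
\end{equation}
Inputs have finite support, and solutions vanish when the sum of the coordinates is sufficiently negative. An affine combination is one whose coefficients sum to $1$.

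\begin{l</br>emma}[Simulation]
\label{lem:simulation}
Suppose that the $B_j(X)$ are integer matrices, and that $q$ and their entries are bounded in terms of $d$. There are a map $\pi:\Z^d\to\Z^d$ at bounded distance from a fixed invertible linear map, distinct nodes $x_1(X),\dots,x_q(X)\in\pi^{-1}(X)$, and coefficients $a_j(x)\in\{0,\frac12,\pm1,2\}$, with the following properties.
\begin{enumerate}
\item If $f(x_i(X))=g_i(X)$ and $f$ vanishes elsewhere, then $u(x_i(X))=s_i(X)$. Every $u(x)$ is then an affine combination, with bounded coefficients, of the $s_i(X)$ with $\dist(X,\pi(x))\le C$.
\item For arbitrary $f$, the values $u(x_i(X))$ satisfy \eqref{eq:vector} with an input $g(X)$ that is a bounded combination of the $f(x)$ with $\dist(X,\pi(x))\le C$. The equation at $X$ follows from \eqref{eq:scalar} at these nodes $x$ alone.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard $t=x_1+\dots+x_d$ as a time, and label the nodes at time $t$ by the position $y=(x_1,\dots,x_{d-1})-o(t)\in\Z^{d-1}$. If $o(t)=o(t-1)$, the nodes $x-e_d$ and $x-e_j$ have positions $y$ and $y-e_j$. If $o(t)=o(t-1)+e_j$, they have positions $y+e_j$ and $y$. Let $o$ use these two increments for $j=1,\dots,d-1$ in turn, and repeat this cycle. During one cycle, \eqref{eq:scalar} can perform the operation
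\[
u(y)\leftarrow(1-a)u(y)+au(y'),\qquad a\in\{\tfrac12,\pm1,2\},
\]
on any family of disjoint pairs of adjacent positions, and copy all other values. Three operations exchange two adjacent values:
\[
(v,v')\to\bigl(\tfrac{v+v'}2,v'\bigr)\to\bigl(\tfrac{v+v'}2,v\bigr)\to(v',v).
\]
By making exchanges and then undoing them, an operation can be applied to any two positions of a box. The two operations $w\leftarrow(w+v)/2$ and $w\leftarrow2w-v'$ add $v-v'$ to $w$. One copy followed by such additions produces any affine combination with integer coefficients.

Divide $\Z^{d-1}$ into cubic cells of side $2q$, indexed by $Y\in\Z^{d-1}$. In each cell, $q$ positions hold the registers and the others are workspace. The point $X$ corresponds to the cell $Y=(X_1,\dots,X_{d-1})$ at stage $X_1+\dots+X_d$. By \eqref{eq:vector}, its registers are affine combinations of those of the cells in the block $Y-\{0,1\}^{d-1}$ at the previous stage.

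A stage treats the residue classes of $Y$ modulo $2$ one after the other. The blocks of one class are disjoint, so they can be treated simultaneously. For each $Y$, overwrite the whole workspace of cell $Y$ with its first register, and then compute the $q$ combinations in that workspace. When all classes are done, copy the results to the registers. Add idle cycles so that all stages have the same duration $t_0$. The nodes $x_i(X)$ are the register positions at the last time of the stage.

Finally, let $\pi(x)$ be the point that corresponds to the cell and to the stage in which $x$ lies. Up to bounded errors, these are $y/(2q)$ and $t/t_0$, which are independent linear functions of $x$. Both properties follow because a stage has bounded duration and its results do not depend on the previous contents of the workspace.
\end{proof}

The next lemma produces the hats by repeated summation of point masses, a device known from image filtering \cite{Heckbert}.

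\begin{lemma}[A recurrence for all levels]
\label{lem:circuit}
There is a recurrence \eqref{eq:vector}, satisfying the assumptions of Lemma~\ref{lem:simulation}, with a separate input register for each hat $\phi_{j,p}$ and with the following property. Let $\xi=(\xi_{j,p})$ be finitely supported, and let the inputs be $\eta_{j,p}=2^{j(1-3d/2)}\xi_{j,p}$. Then $s=(F,F+h_1,\dots,F+h_{q-1})$, where
\begin{equation}
\label{eq:F}
F=\sum_{j,p}2^{j(1-d/2)}\xi_{j,p}\phi_{j,p}\quad\text{and}\quad E(F)+\sum_i|h_i|^2\lesssim|\xi|^2 .
\end{equation}
The response to the single input $\eta_{j,p}$ is supported in $p+2^j[-1,3]^d$.
\end{lemma}
\begin{proof}
Let $\partial_iF(X)=F(X)-F(X-e_i)$. For $\alpha\in\{0,1,2\}^d$, let $w_\alpha$ be $-2$ raised to the number of indices $i$ with $\alpha_i=1$. Then
\[
\partial_1^2\cdots\partial_d^2\,\phi_{j,p}=2^{-jd}\sum_\alpha w_\alpha\,\delta_{p+2^j\alpha+\one}.
\]
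For $p\in2^j\Z^d$ define
\[
\zeta_{j,p}=\zeta_{j+1,p}+\sum_\alpha w_\alpha\,\eta_{j,p-2^j\alpha},
\]
where $\zeta_{j+1,p}=0$ if $j$ is large or $p\notin2^{j+1}\Z^d$. Then $\partial_1^2\cdots\partial_d^2F=\sum_p\zeta_{1,p}\delta_{p+\one}$. So $F$ is recovered from the $\zeta_{1,p}$ by $2d$ successive running sums, two in each coordinate direction. Each sum uses one register.

Compute $\zeta_{j,p}$ at the point $X_{j,p}=p-2^{j-1}\one$, and put the input $\eta_{j,p}$ at $X_{j,p}-e_1$. Values are transported along \emph{wires}, which are lattice paths that run in direction $e_1$, then in direction $e_2$, and so on. Wires carry $\eta_{j,p}$ to the $3^d$ points $X_{j,p+2^j\alpha}$. They also carry $\zeta_{j,p}$ to $X_{j-1,p}$ if $j\ge2$, and to $p+\one$ if $j=1$. These are called the wires of level $j$, and their length is $O(2^j)$.

For each $j$, a point lies on a bounded number of wires of level $j$. Since $d\ge2$, a point on a wire of level $j\ge2$ has a coordinate that is an odd multiple of $2^{j-1}$ or of $2^{j-2}$. A given point therefore meets at most $2d+1$ levels. Give each wire its own register at each of its points; the number of registers is then bounded.

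Let $h_1,\dots,h_{q-1}$ be all the quantities other than $F$, with unused ones equal to zero. After substitution, each $h_i(X)$ is either an input or an integer combination of the $h_{i'}(X-e_j)$. Likewise, $F(X)$ is the value of $F$ at one predecessor plus such a combination. In the variables $(F,F+h_1,\dots,F+h_{q-1})$, this is a recurrence of the form \eqref{eq:vector}.

Lemma~\ref{lem:bpx} gives $E(F)\lesssim|\xi|^2$. The intermediate running sums are differences of $F$ of order at least one, so their squared norms are $O(E(F))$. Since $1-3d/2\le-2$, the vectors $(\eta_{j,p})_p$ and $(\zeta_{j,p})_p$ have norm $O(4^{-j}|\xi|)$. The wires thus contribute $O(\sum_j2^j16^{-j}|\xi|^2)$ to $\sum_i|h_i|^2$. This proves \eqref{eq:F}. The support statement follows from the positions of the wires and the support of $\phi_{j,p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Apply Lemma~\ref{lem:simulation} to the recurrence of Lemma~\ref{lem:circuit}. For a large constant $C_0$, let $\Omega'$ be the set of points $X$ such that every $x$ with $\dist(\pi(x),X)\le C_0$ lies in $\Omega$. Call $\phi_{j,p}$ \emph{admissible} if all lattice points of $p+2^j[-1,3]^d$ lie in $\Omega'$. An admissible hat of level $j\ge2$ is a combination of the hats $\phi_{j-1,p+2^{j-1}\alpha}$ with $\alpha\in\{0,1,2\}^d$, and these are admissible too.

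For $\xi$ indexed by the admissible hats, let $Z\xi$ be the resulting solution of \eqref{eq:scalar}. It is supported in $\Omega$. By the first property in Lemma~\ref{lem:simulation} and by \eqref{eq:F},
\begin{equation}
\label{eq:close}
|Z\xi-F\circ\pi|^2\lesssim E(F)+\sum_i|h_i|^2\lesssim|\xi|^2 .
\end{equation}

\emph{Upper bound.} We have $E(F\circ\pi)\lesssim E(F)$ and $\Delta\le4dI$. So \eqref{eq:close} gives $E(Z\xi)\lesssim|\xi|^2$, and therefore $I+ZZ^\top\le C\Delta_\Omega^{-1}$.

\emph{Lower bound.} Let $v$ be a vector on $\Omega$ and let $V(X)=v(x_1(X))$. Then $E(V)+|v-V\circ\pi|^2\lesssim E(v)$. Let $W_j$ be obtained from $Q_jV$ by deleting the hats that are not admissible. The deleted hats are supported where $\dist(x_1(X),\Z^d\setminus\Omega)\le C2^j$. By the local stability of the hat basis,
\[
|V-W_j|^2\lesssim|V-Q_jV|^2+\sum_{\dist(x,\Z^d\setminus\Omega)\le C2^j}v(x)^2 .
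\]
Multiply by $4^{-j}$ and sum over $j$. Lemma~\ref{lem:bpx} and \eqref{eq:hardy} give
\[
\sum_{j\ge1}4^{-j}|V-W_j|^2\lesssim(1+C_H)E(v).
\]
Each difference $W_j-W_{j+1}$ is a combination of admissible hats of level $j$, and $W_j=0$ for large $j$. Hence $F=W_1=\sum_j(W_j-W_{j+1})$ has the form \eqref{eq:F} with
\[
|\xi|^2\lesssim\sum_j4^{-j}|W_j-W_{j+1}|^2\lesssim(1+C_H)E(v).
\]
The remainder is $v-Z\xi=(v-V\circ\pi)+(V-W_1)\circ\pi+(F\circ\pi-Z\xi)$, and its squared norm obeys the same bound. For every $r$ it follows that
\[
(r^\top v)^2\le\bigl(|r|^2+|Z^\top r|^2\bigr)\bigl(|v-Z\xi|^2+|\xi|^2\bigr)\lesssim(1+C_H)\,E(v)\;r^\top(I+ZZ^\top)r .
\]
The choice $v=\Delta_\Omega^{-1}r$ gives $\Delta_\Omega^{-1}\le C(1+C_H)(I+ZZ^\top)$.

\emph{The factor.} Set the coefficients of \eqref{eq:scalar} to zero at the nodes $x_i(X)$ with $X\notin\Omega'$, and discard the nodes outside $\Omega$. This leaves a unit triangular system $Uu=f$ on $\Omega$. Since $Z\xi$ vanishes at all the altered and discarded nodes, it solves this system for the same right-hand side as before.

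We check that $\|U^{-1}\|$ is polynomially bounded. For an arbitrary $f$, the registers at points outside $\Omega'$ are equal to entries of $f$ or to zero. By the second property in Lemma~\ref{lem:simulation}, the registers in $\Omega'$ satisfy \eqref{eq:vector} with inputs of size $O(\max|f|)$. Use the variables $(F,h)$. A value introduced on a wire reaches any other point of a wire along at most $3^d$ routes, each with a weight of modulus at most $2^d$. Each of the $2d$ running sums has at most $\#\Omega+1$ terms. So all registers are bounded by $C(\#\Omega)^{C}\max|f|$. Each remaining value of $u$ is computed from the registers and from $f$ in at most two stages, provided that the workspace is really overwritten at every stage. To ensure this near the boundary, also set to zero the coefficients at every node $x$ for which $\pi(x)$ is at distance more than $C_0/2$ from $\Omega'$. For large $C_0$, this changes neither $Z\xi$ nor the equations of the registers in $\Omega'$. It remains to cut the dependence on old workspace in the cells that lie in between. For every $X\notin\Omega'$, we therefore set to zero the coefficients at all workspace nodes of $X$ at the last time of its stage. The registers in $\Omega'$ do not depend on these nodes. In the solution $Z\xi$, they hold affine combinations of registers near a point where $F$ and $h$ vanish, so this last change alters $Z\xi$ by a vector of squared norm $O(E(F)+\sum_i|h_i|^2)$. Estimate \eqref{eq:close}, and with it the two bounds above, hold for the altered $Z$, which is used from now on. Now every value at the end of a stage is a bounded combination of registers and entries of $f$. We conclude that $\|U^{-1}\|\le C(\#\Omega)^C$.

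Let $\Sigma$ be the diagonal matrix equal to $2^{j(1-3d/2)}$ at the input node of each admissible hat $\phi_{j,p}$, and to $\|U^{-1}\|^{-1}$ at all other nodes. Then
\[
ZZ^\top\le U^{-1}\Sigma^2U^{-\top}\le ZZ^\top+I .
\]
Admissible levels satisfy $2^{jd}\le\#\Omega$, so $\Sigma^{-1}$ is polynomially bounded as well. Hence $L=U^\top\Sigma^{-1}$ satisfies \eqref{eq:two}. As constructed, it is upper triangular. Carrying out the construction on $-\Omega$ and reflecting the result makes it lower triangular.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overlap}]
The two copies of a box act as a single local solver with $\tilde A_s^{-1}=I+(L_sL_s^\top)^{-1}$. By Theorem~\ref{th:two} and Assumption~\ref{ass:A}, $\tilde A_s$ is spectrally equivalent to $A_s$. The first statement follows.

For the second, take $D_s=\operatorname{diag}(\theta_s)$. If each component of $v$ has zero mean on $\Omega_s$, the product rule and the Poincar\'e inequality give
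\[
E(\theta_sv)\lesssim v^\top\Delta_s^{Neu}v+m^{-2}|v|^2\lesssim v^\top\Delta_s^{Neu}v,
\]
where the constants also depend on the bound for the slopes. So $\tilde A_s\le\tau M_s$ on a subspace of codimension $\nu$ and $A_s\le\beta\tilde A_s$ everywhere, with $\tau$ and $\beta$ bounded. Lemma~\ref{lem:geneo} applies with $\hat N\le N^c$.
\end{proof}

\section{Example: linear elasticity in two and three dimensions}
\label{sec:example}

\subsection{Plane elasticity with coefficient jumps}

This example is of the type considered in \cite[Section 4]{Spillane}, and Assumption~\ref{ass:A} is not made. Each square of the grid is cut by the diagonal from $x+e_1$ to $x+e_2$. The domain and its non-overlapping subdomains are unions of triangles. The matrix $A$ is the $\mathbb P_1$ discretization of
\[
\int2\mu\,\varepsilon(w):\varepsilon(w)+\lambda(\operatorname{div}w)^2,
\]
with mixed boundary conditions for which it is spd. The Lam\'e coefficients are constant on each triangle and satisfy $\mu>0$ and $0\le\lambda\le\lambda_*\mu$. Let $A_s^{Neu}$ be the matrix assembled over subdomain $s$, and let $M_s=D_s^{-1}A_s^{Neu}D_s^{-1}$ for any positive diagonal partition of unity. Then $\hat N=1$.

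For $w=(u,v)$, the two rows of the operator from Lemma~\ref{lem:dirac} at a node $x$ are
\begin{align*}
T_1w(x)&=u(x)-u(x+e_1)+v(x)-v(x+e_2),\\
T_2w(x)&=v(x)-v(x+e_1)+u(x+e_1)-u(x+e_1-e_2).
\end{align*}
Up to sign, the first is the divergence on the triangle $(x,x+e_1,x+e_2)$, and the second is the curl on the triangle $(x,x+e_1,x+e_1-e_2)$. Define the rows of $L_s^\top$ at $x$ to be
\[
\sqrt{\lambda+2\mu}\;T_1\quad\text{and}\quad\sqrt\mu\;T_2,
\]
with the coefficients of the respective triangles. If a triangle does not belong to the subdomain, use the row of the identity matrix instead. Then $L_s$ is a no-fill factor for the $\mathbb P_1$ pattern.

A node is called \emph{regular} if it is surrounded by six triangles that lie in the same subdomain, have the same coefficients and have no Dirichlet vertex. Let $\gamma_s$ be the number of nodes of $\Omega_s$ that are not regular.

\begin{theorem}[Plane elasticity]
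\label{th:plane}
With these factors and the thresholds $\tau=2$ and $\beta=(3+\lambda_*)/2$, the GenEO coarse space satisfies
\[
\dim V_0\le4\sum_{s=1}^N\gamma_s\quad\text{and}\quad\kappa(H_{hyb}A)\le(3+\lambda_*)N^c .
\]
\end{theorem}
\begin{proof}
Let $w$ be supported on the regular nodes of $\Omega_s$. Then $w^\top A_sw=w^\top M_sw$. Regular nodes with different coefficients share no triangle, so all forms split into one term per material, and we may assume that $\lambda$ and $\mu$ are constant near the support of $w$. Let $T_1'w$ be the divergence on the triangles of the second orientation. Integration by parts gives
\[
w^\top A_sw=\mu E(w)+\tfrac12(\lambda+\mu)\bigl(|T_1w|^2+|T_1'w|^2\bigr).
\]
By Lemma~\ref{lem:dirac}, $|T_1w|^2+|T_2w|^2=E(w)$. The point reflection of this identity shows that $|T_1'w|^2\le E(w)$. Every triangle that meets the support of $w$ has its row in $L_s^\top$, and the identity rows belong to nodes that are not regular. Hence
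\[
w^\top\tilde A_sw=\mu E(w)+(\lambda+\mu)|T_1w|^2 .
\]
Comparing the two formulas gives $\frac12\tilde A_s\le M_s=A_s\le\beta\tilde A_s$ on a subspace of codimension $2\gamma_s$. Lemma~\ref{lem:geneo} concludes the proof.
\end{proof}

For the Poisson ratio $0.4$ used in \cite{Spillane}, $\lambda_*=4$ and the bound is $7N^c$, whatever the mesh size and the jumps in Young's modulus.

\begin{remark}[Rounding errors]
A solve with this factor marches the Cauchy--Riemann equations across the subdomain. At the highest transverse frequency, errors grow by $3+2\sqrt2$ per grid line. The coarse projection removes the growing modes in exact arithmetic, but rounding errors excite them. The factor of Theorem~\ref{th:two} does not have this defect, since both it and its inverse are polynomially bounded.
\end{remark}

\subsection{Three-dimensional elasticity}

Consider a homogeneous compressible material in a clamped cube, discretized by trilinear elements. Assumption~\ref{ass:A} holds with $d=\nu=3$, and $\RH(3)=1$. On non-overlapping cubic subdomains, Theorem~\ref{th:classification} shows that exact local solves need on the order of $m^2$ coarse vectors per subdomain. Any factors of bounded range need on the order of $m^3$. By Theorem~\ref{th:obstruction}, the same order is needed when layers of overlap are added, as long as each subdomain keeps a private cube of side proportional to $m$. With overlapping boxes that are each used twice, as in Corollary~\ref{cor:overlap}, three coarse vectors per box suffice.

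\section{Conclusion}

For elliptic systems with Dirichlet conditions and bounded contrast on uniform grids, the order of the coarse dimension required by the best no-fill Inexact Schwarz method has been determined for non-overlapping cubic subdomains in two and three dimensions. It is that of the interface when $2^{d-1}$ divides the number of unknowns per node, and that of the volume otherwise. In particular, what is possible for plane elasticity does not carry over to three dimensions, and no optimization of the entries or of the ordering can change this. Covering every node twice does change it, because two no-fill solves can then replace an exact one. The article does not give an explicit constant in the lower bound, nor a construction with practical constants, nor an analogue of Theorem~\ref{th:two} for unbounded contrast within a subdomain.

\end{document}
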